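# Learning Conditional Preference Networks is NP-Complete: a Proof Based on Counting Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A CP-net can be learnt from a list of sold products by asking that it give these products short codes. Gimenez and Mengin showed that this task needs few examples but is NP-complete. Their hardness argument works by determining the structure of an optimal network. In this article, we replace that analysis with a count of pairs in a single 3 × 9 table. The count is valid for every CP-net, so nothing needs to be proved about the shape of optimal ones. We also give a short proof of a sharper sample bound, and we show that hardness persists with two parents per node.

## 1 Introduction

A product configurator helps its customers by filling in the options they have left open. To do so, it needs a compact model of their preferences. Acyclic conditional preference networks (CP-nets) [Boutilier et al., 2004] are convenient, since one pass through the network finds the best completion.

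Gimenez and Mengin [2024] learn such networks from past sales with the minimum description length (MDL) principle. Their main theorem (their Proposition 2) is that minimizing the *normalized mean code length* over acyclic CP-nets is NP-complete.

Our proof rests on one observation: if two products differ on an attribute but agree on its parents, then the network mispredicts that attribute in at least one of them. The article contains:

- a short proof of their sample complexity bound, in a stronger form (Section 5.2);
- a short proof of the NP-completeness theorem, with binary attributes and no restriction on the acyclic network (Section 5.3);
- an extension to networks with at most two parents per node (Section 5.4).

The proof in Section 5.3 does not use the other two results. Its only outside ingredient is the NP-hardness of the feedback arc set problem.

## 2 Related work

Reductions from the feedback arc set (FAS) problem, with one gadget per arc, are classical for Bayesian networks [Chickering, 1996, Chickering et al., 2003]. They concern other scores.

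Gimenez and Mengin [2024] give the only earlier proof of the theorem that we know of. We keep their choice of FAS, and their use of one binary attribute per vertex and per arc. Their argument pads the dataset with constant alternatives, excludes edges between unrelated attributes from a minimal optimal network, and then shows that each gadget takes one of two forms. We compare with the sketch in the body of their article; the details are deferred to an appendix that we have not seen.

Their gadget makes the head of an arc the disjunction of two other attributes. This relation fails on some alternatives created for adjacent arcs, so their gadgets interact. Ours is built around a conjunction that is false outside the gadget, and its cost has a lower bound valid for every network. The global padding, the exclusion of edges and the classification all become unnecessary.

That a CP-net orients each pair of alternatives differing in one attribute is part of its semantics [Boutilier et al., 2004]. Charging prediction errors to such pairs is also the idea behind the one-inclusion graph of Haussler et al. [1994].

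The sample bound of Gimenez and Mengin [2024], like that of Fargier et al. [2022] for lexicographic preferences, estimates probabilities one instantiation at a time. We apply the standard bound for finite hypothesis classes [Haussler, 1992] to whole tables.

## 3 Background

**Combinatorial domain** Let $\mathcal X$ be a set of $n$ attributes. Each attribute $X$ has a domain $\underline X$ with $2\le|\underline X|\le d$. An *alternative* $o$ gives a value to every attribute, and $o[U]$ is its restriction to $U\subseteq\mathcal X$. Two alternatives form a *swap at $X$* if they differ on $X$ and nowhere else.

**CP-nets** A CP-net $\phi$ gives each attribute $X$ a set of parents $Pa(X)\subseteq\mathcal X\setminus\{X\}$ and a table. For each instantiation of $Pa(X)$, the table specifies a linear order on $\underline X$. We write $\mathit{Pref}(X,o)$ for the top value of the order specified for $o[Pa(X)]$. The net is *acyclic* if the graph with edges from parents to children has no directed cycle.

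**Optimal completion** In an acyclic net, the best completion of a partial instantiation is obtained by *Forward Sweep* [Boutilier et al., 2004]. This procedure visits the attributes in topological order and gives each unassigned one its top value, given the values of its parents.

## 4 Learning CP-nets by compression

A *dataset* $D$ is a nonempty list of alternatives, with repetitions allowed. Following Gimenez and Mengin [2023, 2024], the *code* of $o$ under an acyclic net $\phi$ is the smallest partial instantiation whose best completion is $o$. The learner looks for a net under which the members of $D$ have short codes.

Say that $\phi$ makes an *error at $X$ on $o$* if $o[X]\ne\mathit{Pref}(X,o)$. By induction along the topological order, Forward Sweep recovers $o$ from $o[U]$ exactly when $U$ contains every attribute at which there is an error. The length of the code is therefore the number $err(\phi,o)$ of errors on $o$.

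## 5 Theoretical results

### 5.1 Code length as a number of errors

For a distribution $p$ on alternatives, the normalized mean code length is
$$NMCL_p(\phi)=\frac1n\,E_{o\sim p}[err(\phi,o)].$$
For the empirical distribution of $D$, it becomes
$$NMCL_D(\phi)=\frac{err(\phi,D)}{n|D|},\qquad\text{where }err(\phi,D)=\sum_{o\in D}err(\phi,o).$$
Minimizing it thus amounts to minimizing the total number of errors.

### 5.2 Sample complexity

Let $\mathcal C_k$ be the class of acyclic CP-nets with at most $k$ parents per node.

**Proposition 1.** *Let $k\ge1$ and $0<\epsilon,\delta<1$. Let $D$ consist of $m$ independent draws from any distribution $p$, where*
$$m\ \ge\ \frac{2}{\epsilon^2}\Big(\ln\frac2\delta+(k+1)\ln(n+1)+d^k\ln d\Big).$$
*With probability at least $1-\delta$, every minimizer $\phi^*$ of $NMCL_D$ in $\mathcal C_k$ satisfies $NMCL_p(\phi^*)\le NMCL_p(\phi)+\epsilon$ for all $\phi\in\mathcal C_k$.*

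*Proof.* A *local predictor* consists of an attribute, a set of at most $k$ parents, and a top value for each instantiation of these parents. There are at most $H=(n+1)^{k+1}d^{d^k}$ local predictors. By the inequality of Hoeffding [1963], the empirical and true error rates of a fixed one differ by more than $\epsilon/2$ with probability at most $2e^{-m\epsilon^2/2}\le\delta/H$. So, with probability at least $1-\delta$, this happens for none of them. The score of a net is the average of $n$ such error rates, hence
$$NMCL_p(\phi^*)\le NMCL_D(\phi^*)+\tfrac\epsilon2\le NMCL_D(\phi)+\tfrac\epsilon2\le NMCL_p(\phi)+\epsilon.\qquad\square$$

This implies the bound $O\big(\frac{d^{2k}}{\epsilon^2}(\ln\frac1\delta+k(\ln d+\ln(n+1)))\big)$ of Gimenez and Mengin [2024].

*Remark.* For $k=0$, let $Z$ be the average, over the attributes, of the $\ell_\infty$ distance between the empirical and true marginals. Then $|NMCL_D-NMCL_p|\le Z$ on $\mathcal C_0$. Bounding $\ell_\infty$ by $\ell_2$ gives $E[Z]\le m^{-1/2}$. Replacing one example changes $Z$ by at most $1/m$, so $\Pr(Z>E[Z]+t)\le e^{-2mt^2}$ [McDiarmid, 1989]. Taking $t=\epsilon/4$ shows that $m\ge 8\epsilon^{-2}(2+\ln\frac1\delta)$ suffices.

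### 5.3 Learning acyclic CP-nets is NP-complete

A *feedback arc set* of a directed graph is a set of arcs whose removal leaves no directed cycle. Deciding whether a loopless directed graph has one of size at most $t$ is NP-hard [Karp, 1972].

**Proposition 2.** *Given a dataset $D$ and a rational $s$, it is NP-complete to decide whether some acyclic CP-net $\phi$ has $NMCL_D(\phi)\le s$. Finding any acyclic CP-net that minimizes $NMCL_D$, and in particular a minimal one, is NP-hard. Both statements hold even if all attributes are binary.*

*Proof.* **Membership in NP.** Guess the acyclic graph. For each attribute $X$, group the members of $D$ by their values on $Pa(X)$. The best tables put on top a most frequent value of $X$ in each group, and instantiations absent from $D$ play no role. So the best score for this graph is computable in polynomial time, without writing out the tables.

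**The dataset.** Let $G=(V,E)$ be a loopless directed graph with $E\neq\emptyset$. Take $\mathcal X=V\cup E$, with all domains equal to $\{0,1\}$. For each arc $e=(u,v)$, put in $D$ a *block* of nine alternatives. They are the numbered columns below, with value 0 on all attributes other than $e,u,v$.

$$
\begin{array}{c|ccccccccc|l}
 &1&2&3&4&5&6&7&8&9&\text{disjoint swaps at this attribute}\\ \hline
e&0&0&0&0&1&1&1&0&1&\{1,5\},\ \{2,6\},\ \{4,7\},\ \{8,9\}\\
u&0&0&1&1&0&0&1&0&0&\{1,3\},\ \{2,4\},\ \{6,7\}\\
v&0&1&0&1&0&1&1&0&0&\{1,2\},\ \{3,4\},\ \{5,6\}
\end{array}
$$

**From a CP-net to a feedback arc set.** Let $\phi$ be any acyclic CP-net. The set $F_\phi=\{(u,v)\in E: u\notin Pa(v)\}$ is a feedback arc set, because all the other arcs are edges of $\phi$.

Two alternatives that agree on $Pa(X)$ have the same top value at $X$. If they differ on $X$, one of them therefore has an error at $X$. So the ten listed swaps give ten distinct errors in each block. If $e\in F_\phi$, then columns 7 and 9, which differ exactly on $u$ and $v$, agree on $Pa(v)$. Neither belongs to a listed swap at $v$, so they give an eleventh error. Hence
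$$err(\phi,D)\ \ge\ 10|E|+|F_\phi|.\tag{1}$$

**From a feedback arc set to a CP-net.** Let $F$ be a feedback arc set, and define $\phi_F$ as follows. For each $e=(u,v)\in E\setminus F$, make $e$ and $u$ parents of $v$, and let $v$ prefer 1 whenever $e$ and $u$ both have value 1. In all remaining cases, every attribute prefers 0. This net is acyclic, since $(V,E\setminus F)$ is acyclic and the attributes in $E$ have no parents.

The only member of $D$ in which $e$ and $u$ both have value 1 is column 7 of the block of $e$, and there $v$ has value 1. So the errors are exactly the entries equal to 1, of which there are eleven per block, except for one entry per arc of $E\setminus F$. Hence
$$err(\phi_F,D)\ =\ 10|E|+|F|.\tag{2}$$

By (1) and (2), $G$ has a feedback arc set of size at most $t$ if and only if some acyclic net has $NMCL_D\le(10|E|+t)/(n|D|)$. They also show that $F_\phi$ is a minimum feedback arc set for every optimal $\phi$. Both $D$ and $F_\phi$ are computable in polynomial time. $\square$

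Since the last conclusion holds for every optimal net, it covers any notion of minimality used to choose among them. One may also add a bound on the number of edges to the decision problem: the certificate is unchanged, and the reduction sets the bound to $n^2$.

### 5.4 Two parents per node are enough

The net $\phi_F$ has large tables when $G$ has large in-degrees. A variant of the construction shows that the hardness does not come from them.

**Proposition 3.** *For every fixed $k\ge2$, Proposition 2 remains true when the nets are restricted to $\mathcal C_k$.*

*Proof.* Membership in NP is as before. We reduce from the problem of computing the least number $\tau$ of vertices that meet all directed cycles of $G=(V,E)$, which is NP-hard [Karp, 1972]. We may assume that $G$ has no loops or parallel arcs.

Order the arcs entering each vertex $v$. For $e=(u,v)$, let $e^+$ be the next arc in this order, or $v$ itself if $e$ is the last one. Build the block of $e$ from the same table, with $e^+$ in place of $v$, and add a column 10 equal to column 3. The block now has twelve entries equal to 1. It also has an eleventh swap, $\{8,10\}$ at $u$.

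Let $\phi$ be acyclic. Call $e=(u,v)$ *broken* if $\{e,u\}\not\subseteq Pa(e^+)$. Every block has at least eleven errors. The block of a broken arc has a twelfth at $e^+$, from columns $\{7,9\}$ if $u\notin Pa(e^+)$ and from columns $\{7,10\}$ otherwise. If no arc entering $v$ is broken, then each arc $e=(u,v)$ gives a path $u\to e^+\to\dots\to v$ in $\phi$. So the heads of the broken arcs meet every cycle of $G$, and $err(\phi,D)\ge11|E|+\tau$.

Conversely, let $C$ be a set of $\tau$ vertices meeting every cycle. Each of them lies on a cycle, by minimality. Let $F$ consist of the last arc entering each vertex of $C$. For $e=(u,v)\notin F$, set $Pa(e^+)=\{e,u\}$, and let $e^+$ prefer 1 exactly when both parents have value 1. All other attributes have no parents and prefer 0.

The only possible child of an arc $e$ is $e^+$. A cycle of this net would therefore trace a closed walk of $G$ through vertices that have parents, hence a closed walk avoiding $C$. So the net belongs to $\mathcal C_2$.

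Outside its own block, $e=(u,v)$ has value 1 only in the block of the preceding arc $(u',v)$, if there is one. There $u$ has value 0, since $u\ne u'$. So the count used for (2) applies, and gives $12|E|-|E\setminus F|=11|E|+\tau$ errors. The optimum over $\mathcal C_k$ is thus $11|E|+\tau$. $\square$

The bound $k\ge2$ is the best possible unless P = NP. For $k=1$, add a root, weight each edge $Y\to X$ by the least number of errors at $X$ with parent $Y$, and let the root stand for the absence of a parent. An optimal net is then a minimum spanning arborescence, which can be found in polynomial time [Edmonds, 1967], as is usual for tree-shaped Bayesian networks.

## 6 Conclusion and perspectives

The hardness of learning acyclic CP-nets follows from nine alternatives per arc. They force ten errors on every network, and an eleventh on any network that omits the arc. Like the results of Gimenez and Mengin [2024], ours concern the normalized mean code length. The full MDL score also charges for the network and is not linear in the code lengths. It would be interesting to know whether it admits an equally short argument.
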